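# The last iterate of strongly convergent projective splitting, with and without inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alves, Navarro Caballero and Marcavillaca showed that the best of the first $k$ iterates of their strongly convergent projective splitting (PS) algorithm has residual $O(k^{-1/2})$, with or without inertia. We ask what can be said about the $k$-th iterate, and find that the answer depends on the inertia. Without inertia and with constant stepsizes, the algorithm follows the Tikhonov regularization path, at a parameter determined by the Lagrange multipliers of its projections. The distance to the path and the residual are both $O(k^{-1/4})$, uniformly over all maximal monotone operators, and the exponent $1/4$ is optimal. The bounds tolerate enlargement errors or, up to logarithms, small relative errors in the proximal equations. In contrast, a single nonzero inertial parameter destroys every uniform rate for both quantities.

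## 1 Introduction

Projective splitting goes back to Eckstein and Svaiter [9]. It can be made strongly convergent by a device of Haugazeau [11], in which the initial point is projected onto the intersection of two half-spaces. Work on this device includes: (i) strongly convergent proximal-point and fixed-point methods [4, 21]; (ii) best approximation from the Kuhn–Tucker set of a composite inclusion [1]; (iii) examples of slow convergence for convex constraints [18]; (iv) inexact warped resolvents [16]; and (v) inertial versions with relative errors and complexity bounds [2, 3].

Our starting point is the algorithm of [3]. It has two inertial sequences: $(\alpha_k)$ extrapolates along the last step, and $(\beta_k)$ extrapolates away from the initial point. By [3, Theorem 3.14], *some* iteration $\ell\le k$ has residual $O(k^{-1/2})$, and inertia affects only the constant. Is there a bound for $\ell=k$, and is it also insensitive to inertia?

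For the exact proximal-point method with constant stepsize, the residuals decrease, and the last iterate has the tight rate $k^{-1/2}$ [10]. Halpern's iteration, which contains an explicit regularization term, attains $O(1/k)$ [14]. Haugazeau-type methods have neither decreasing residuals nor a regularization term. The analyses in [1, 2, 3] give square summability of the residuals, which implies no rate for an individual iterate. We know of no earlier last-iterate rate for these methods over general maximal monotone operators, even for the exact method of [4, 21].

We show that the noninertial algorithm is an implicit Tikhonov method (Theorem 3.7). This yields the last-iterate rate $k^{-1/4}$ (Theorem 3.8) and a uniform bound on the number of oscillations of the iterates (Corollary 3.9). The rate is optimal (Theorem 4.2). For exact resolvents, constant stepsizes and prescribed sequences admissible in [3], a uniform last-iterate rate exists *if and only if* $\alpha_k=\beta_k=0$ for all $k\ge1$ (Theorem 4.3).

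Several of our tools are known. We use the monotone-plus-skew formulation [6], the view of PS as a warped proximal method [7], the transportation formula [8], which also underlies the ergodic analysis in [17], and the aggregation of cuts by multipliers, as in bundle methods [12]. Building worst cases by extending a finite monotone set is standard in performance estimation [20].

Section 2 fixes notation. Section 3 proves the upper bounds, Section 4 the lower bounds, and Section 5 lists what remains open. Appendix A treats errors in the proximal equations.

## 2 General notation and some basic results

### 2.1 General notation

For a maximal monotone operator $T$ on a real Hilbert space, $y\in T^{[\varepsilon]}(x)$ means that $\langle x-x',y-y'\rangle\ge-\varepsilon$ for all $(x',y')\in\operatorname{Gra}T$. In particular, $T^{[0]}=T$.

Let $n\ge2$, and let $\mathcal H_0=\mathcal H_n,\mathcal H_1,\dots,\mathcal H_{n-1}$ be real Hilbert spaces. Given $\gamma>0$, we equip $\boldsymbol{\mathcal H}=\mathcal H_0\times\dots\times\mathcal H_{n-1}$ with the Hilbert norm
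$$\|p\|^2=\gamma\|z\|^2+\sum_{i<n}\|w_i\|^2,\qquad p=(z,w_1,\dots,w_{n-1}).$$
The operators $G_i:\mathcal H_0\to\mathcal H_i$ are linear and bounded, with $G_n=I$. For any $p\in\boldsymbol{\mathcal H}$ we put $w_n=-\sum_{i<n}G_i^*w_i$.

### 2.2 Basic results

Every monotone operator has a maximal monotone extension. The sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other [19].

We need the transportation formula [8] in the following form.

**Lemma 2.1.** *Let $M$ be maximal monotone. For finitely many $j$, let $-v^j\in M^{[\varepsilon_j]}(u^j)$ and $\varphi_j(p)=\langle v^j,u^j-p\rangle-\varepsilon_j$. Given $a_j\ge0$ with sum $1$, put $\varphi=\sum a_j\varphi_j$ and $\bar u=\sum a_ju^j$. Then:*

(a) *$\varphi(q)\le\langle q^*,q-\bar u\rangle$ for all $(q,q^*)\in\operatorname{Gra}M$.*

(b) *$\varphi(\bar u)\le0$.*

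*Proof.* The definition of the enlargement gives $\varphi_j(q)\le\langle q^*,q-u^j\rangle$, and averaging gives (a). With $\bar v=\sum a_jv^j$, item (a) reads $\varphi(\bar u)\le\langle q^*+\bar v,q-\bar u\rangle$. If $\varphi(\bar u)>0$, maximality gives $(\bar u,-\bar v)\in\operatorname{Gra}M$. Substituting this pair is a contradiction. ∎

## 3 The strongly convergent PS algorithm without inertia

Let each $T_i$ be maximal monotone on $\mathcal H_i$, and assume that the inclusion
$$0\in\sum_{i=1}^nG_i^*T_i(G_iz)\tag{1}$$
has a solution.

**The Tikhonov path.** The operator
$$M(z,w)=\Big(\gamma^{-1}\big(T_nz+\textstyle\sum_{i<n}G_i^*w_i\big),\ \big(T_i^{-1}w_i-G_iz\big)_{i<n}\Big)$$
is maximal monotone on $\boldsymbol{\mathcal H}$, being a maximal monotone product operator plus a bounded skew one. Its zero set is the extended-solution set $\mathcal S_e$ of [3]. Given $p^0$, put
$$d=\operatorname{dist}(p^0,\mathcal S_e),\qquad q(\Lambda)=(I+\Lambda M)^{-1}p^0\quad(\Lambda>0).$$
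It is classical that $q(\Lambda)\to p^*:=P_{\mathcal S_e}(p^0)$ as $\Lambda\to\infty$ (see [5, Chapter 23]).

**Algorithm 1** ([3]). Take $p^{-1}=p^0$ and $\sigma\in[0,1)$. For $k=0,1,\dots$:

1. Choose $\alpha_k,\beta_k\ge0$, and set $\widehat p^k=p^k+\alpha_k(p^k-p^{k-1})$ and $\widetilde p^k=(\widetilde z^k,\widetilde w^k)=\widehat p^k+\beta_k(\widehat p^k-p^0)$.
2. For $i=1,\dots,n$, choose $\lambda_i^k>0$ and find $y_i^k\in T_i^{[\varepsilon_i^k]}(x_i^k)$ such that $e_i^k:=\lambda_i^k(y_i^k-\widetilde w_i^k)+x_i^k-G_i\widetilde z^k$ satisfies
$$\|e_i^k\|^2+2\lambda_i^k\varepsilon_i^k\le\sigma^2\big(\|G_i\widetilde z^k-x_i^k\|^2+\|\lambda_i^k(\widetilde w_i^k-y_i^k)\|^2\big).\tag{2}$$
3. Let $\varphi_k(p)=\sum_{i=1}^n(\langle G_iz-x_i^k,y_i^k-w_i\rangle-\varepsilon_i^k)$. This function is affine, with
$$\nabla\varphi_k=\Big(\gamma^{-1}\textstyle\sum_{i=1}^nG_i^*y_i^k,\ (x_i^k-G_ix_n^k)_{i<n}\Big).$$
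Stop if $\nabla\varphi_k=0$. Otherwise set $p^{k+1}=P_{H_k\cap W_k}(p^0)$, where
$$H_k=\{p:\varphi_k(p)\le0\},\qquad W_k=\{p:\langle p^0-p^k,p-p^k\rangle\le0\}.$$

As in [3], we suppose in this section that the algorithm does not stop. If it does, the estimates hold up to that iteration.

**Additional notation.** Put $r_k=\|p^k-p^0\|$ and
$$u^k=(x_n^k,y_1^k,\dots,y_{n-1}^k),\qquad v^k=-\nabla\varphi_k,\qquad\varepsilon_k=\sum_i\varepsilon_i^k.$$
The *residual* at iteration $k$ is measured by $\|v^k\|$ and $\varepsilon_k$. Expanding $\varphi_k$, and adding the $n$ enlargement inequalities (the skew terms cancel), we obtain
$$\varphi_k(p)=\langle v^k,u^k-p\rangle-\varepsilon_k,\qquad-v^k\in M^{[\varepsilon_k]}(u^k).\tag{3}$$

We take constant stepsizes $\lambda_i^k=\lambda_i$. The letters $c,C$ denote positive constants that depend only on $n,\gamma,\sigma$, the $\lambda_i$ and the $\|G_i\|$, and may change from line to line.

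**Proposition 3.1** ([3, Proposition 3.5 and Lemma 3.7]). *For all $k$,*
$$r_k\le d,\qquad\|p^{k+1}-p^k\|^2\le r_{k+1}^2-r_k^2,\qquad\varphi_k(\widetilde p^k)\ge c\max\{\Gamma_k^2,\|v^k\|^2\},$$
*where $\Gamma_k^2=\sum_{i=1}^n(\|G_i\widetilde z^k-x_i^k\|^2+\|\widetilde w_i^k-y_i^k\|^2)$. One constant $c$ serves for all $\sigma\le1/2$.*

The following assumption is in force for the rest of this section.

**Assumption 3.2.** *We have $\alpha_k=\beta_k=0$ for all $k\ge1$, so that $\widetilde p^k=p^k$, and one of the following holds:*

(E1) *$e_i^k=0$ for all $i,k$, and $\sigma\in[0,1)$ is arbitrary.*

(E2) *$\varepsilon_i^k=0$ for all $i,k$, and $\sigma\le\sigma_0$.*

The threshold $\sigma_0\in(0,1/2]$ is fixed in the next proof and depends only on $n,\gamma$, the $\lambda_i$ and the $\|G_i\|$. Case (E1) covers exact resolvents and the forward-backward variant [3, Algorithm 2 and Proposition 4.2].

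**Lemma 3.3.** *There are a constant $b\ge c$ and a linear operator $B$, with $\|B\|\le C$ and $\langle Bp,p\rangle\ge b\|p\|^2$ for all $p$, such that*
$$\varphi_k(p^k)\ge b\|v^k\|^2,\qquad\varepsilon_k\le C\|v^k\|^2,\qquad u^k=p^k+Bv^k+\xi^k.$$
*Here $\xi^k=0$ under (E1), and $\|\xi^k\|\le\frac b8\|v^k\|$ under (E2).*

*Proof.* Define
$$K(z,w)=\Big(\gamma^{-1}\big(\lambda_n^{-1}z-\textstyle\sum_{i<n}G_i^*w_i\big),\ (\lambda_iw_i+G_iz)_{i<n}\Big).$$
Then $\langle Kp,p\rangle=\lambda_n^{-1}\|z\|^2+\sum_{i<n}\lambda_i\|w_i\|^2$, so $B=K^{-1}$ is bounded and strongly monotone. Together with Proposition 3.1, this gives $b$.

The definition of $e_i^k$ yields
$$K(u^k-p^k)=v^k+e^k,\qquad e^k:=\big((\gamma\lambda_n)^{-1}e_n^k,e_1^k,\dots,e_{n-1}^k\big),$$
so $\xi^k=Be^k$. By Proposition 3.1 and (3),
$$c\Gamma_k^2\le\|v^k\|\,\|u^k-p^k\|\le C\|v^k\|\Gamma_k.$$
Hence (2) gives $\|e^k\|^2+\varepsilon_k\le C\sigma^2\|v^k\|^2$. These constants, including $b$, can be chosen uniformly for $\sigma\le1/2$. We take $\sigma_0$ small enough that this estimate implies $\|Be^k\|\le\frac b8\|v^k\|$. ∎

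### 3.1 Convergence analysis along the Tikhonov path

From now on we use only (3), Proposition 3.1 and Lemma 3.3. We may therefore translate the origin and assume $p^0=0$.

Then $W_k=\{\psi_k\le0\}$, where $\psi_k(p)=\langle p^k,p^k-p\rangle$. Let $\theta_k,t_k\ge0$ be Lagrange multipliers of the constraints $\psi_k\le0$ and $\varphi_k\le0$ in the minimization of $\frac12\|p\|^2$, with $\theta_0=0$. Then
$$p^{k+1}=\theta_kp^k+t_kv^k,\qquad\psi_{k+1}=\theta_k\psi_k+t_k\varphi_k.\tag{4}$$
The second identity holds because both sides have the same gradient and, by complementarity, vanish at $p^{k+1}$. Define
$$\Lambda_0=0,\qquad\Lambda_{k+1}=\theta_k\Lambda_k+t_k.\tag{5}$$
This computable sequence will be the regularization parameter.

**Lemma 3.4.** *For all $k\ge0$,*
$$b\|v^k\|\le\|p^{k+1}-p^k\|,\qquad\Lambda_{k+1}\ge t_k\ge b,\qquad bt_k\|v^k\|^2\le r_{k+1}^2-r_k^2.$$

*Proof.* Put $\Delta=\|p^{k+1}-p^k\|$. Since $\varphi_k(p^{k+1})\le0$, we have $b\|v^k\|^2\le\varphi_k(p^k)\le\|v^k\|\Delta$, which gives the first claim. Evaluating (4) at $p^k$ gives
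$$t_k\varphi_k(p^k)=\tfrac12(r_{k+1}^2-r_k^2+\Delta^2)\in[\Delta^2,\ r_{k+1}^2-r_k^2].$$
The upper bound gives the third claim. The lower bound gives the second, because $\Delta^2\ge b\|v^k\|\Delta\ge b\varphi_k(p^k)$. ∎

Put $\tau_k=t_k/\Lambda_{k+1}\in(0,1]$. For $j<k$, put $\Theta_{jk}=\prod_{j<i<k}\theta_i$ and $a_{jk}=t_j\Theta_{jk}$. Unrolling (4) and (5) gives
$$\Lambda_k=\sum_{j<k}a_{jk},\qquad p^k=\sum_{j<k}a_{jk}v^j,\qquad\psi_k=\sum_{j<k}a_{jk}\varphi_j.\tag{6}$$
For $k\ge1$, define
$$\bar u^k=\frac1{\Lambda_k}\sum_{j<k}a_{jk}u^j,\qquad Q_k=-\Lambda_k\psi_k(\bar u^k),\qquad D_k=\|\bar u^k\|^2-r_k^2.$$
Lemma 2.1(b) and an expansion of the square give
$$Q_k\ge0,\qquad D_k=2Q_k/\Lambda_k+\|\bar u^k-p^k\|^2.\tag{7}$$

We also need to compare two iterations $j,k\ge1$. Apply Lemma 2.1(b) to $s\psi_j/\Lambda_j+s'\psi_k/\Lambda_k$, where $s,s'>0$ and $s+s'=1$. By (7),
$$ss'\Big(\frac{\psi_j(\bar u^k)}{\Lambda_j}+\frac{\psi_k(\bar u^j)}{\Lambda_k}\Big)\le\frac{s^2D_j}{2\Lambda_j}+\frac{s'^2D_k}{2\Lambda_k}.$$
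Optimizing over $s/s'$ gives
$$\frac{\psi_j(\bar u^k)}{\Lambda_j}+\frac{\psi_k(\bar u^j)}{\Lambda_k}\le\sqrt{\frac{D_jD_k}{\Lambda_j\Lambda_k}}.\tag{8}$$

For $s\ge b$, let $\ell(s)=1$ under (E1) and $\ell(s)=(2+\log(s/b))^2$ under (E2). Both $\ell(s)$ and $s/\ell(s)$ are nondecreasing. Put
$$L_k=\ell(b\sqrt k)=\begin{cases}1&\text{under (E1)},\\(2+\frac12\log k)^2&\text{under (E2)}.\end{cases}$$

**Proposition 3.5.** *For all $k\ge1$,*
$$D_k+r_k^2-r_{k-1}^2\le C\,\ell(\Lambda_k)\,r_k^2/\Lambda_k.$$

*Proof.* Under (E1), Lemma 3.3 and (6) give
$$\bar u^k=\frac1{\Lambda_k}\sum_{j<k}a_{jk}p^j+\frac{Bp^k}{\Lambda_k}.$$
Thus $\|\bar u^k\|\le r_{k-1}+\|B\|r_k/\Lambda_k$. Square this and use $\Lambda_k\ge b$. Case (E2) is proved in Appendix A. ∎

The recursion (5) does not force $(\Lambda_k)$ to increase. We first show that some $r_j/\Lambda_j$ is small, and then use (8) to control the later ones.

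**Proposition 3.6.** *For all $k\ge1$,*
$$\Lambda_k\ge\frac{c\sqrt k}{L_k},\qquad D_k+r_k^2-r_{k-1}^2\le\frac{CL_k^2d^2}{\sqrt k}.\tag{9}$$

*Proof.* Put $\eta_0=0$ and $\eta_k=r_k/\Lambda_k>0$ for $k\ge1$.

**Step 1.** By (4), $\eta_{i+1}\le(1-\tau_i)\eta_i+\tau_i\|v^i\|$. Lemma 3.4 gives $\tau_i\|v^i\|^2\le\frac2b\eta_{i+1}(r_{i+1}-r_i)$, and therefore
$$\tau_i\|v^i\|\le\tfrac12\tau_i\eta_{i+1}+\tfrac1b(r_{i+1}-r_i).$$
Substitute this bound, collect the terms in $\eta_{i+1}$, and multiply by $(2+\tau_i)/(2-\tau_i)\le3$. We get
$$(1+\tfrac12\tau_i)\eta_{i+1}\le\eta_i+\tfrac3b(r_{i+1}-r_i).$$
For $i<k$ we have $\tau_i\ge b/\Lambda_{i+1}\ge b\eta_{i+1}/r_k$. Summation therefore gives
$$\eta_k-\eta_j\le\tfrac3b(r_k-r_j)\quad(j\le k),\qquad\sum_{j=1}^k\eta_j^2\le\frac{6r_k^2}{b^2}.\tag{10}$$

**Step 2.** Let $j\in\{1,\dots,k\}$ minimize $\eta_j$, and put $\Lambda'=r_k/\eta_j$. Then
$$\Lambda'\ge\max\{\Lambda_j,\Lambda_k,b\sqrt{k/6}\}.$$
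For $i\in\{j,k\}$, Proposition 3.5 gives
$$D_i/\Lambda_i\le C\ell(\Lambda')\eta_i^2,\qquad\|\bar u^i\|\le r_i+\frac{D_i}{2r_i}\le r_i+C\ell(\Lambda')\eta_i.$$
Moreover, $\psi_j(\bar u^k)/\Lambda_j\ge\eta_j(r_j-\|\bar u^k\|)$, and likewise with $j$ and $k$ exchanged. Hence (8) implies
$$(\eta_k-\eta_j)(r_k-r_j)\le C\ell(\Lambda')\eta_j\eta_k.$$
If $\eta_k\ge2\eta_j$, the left side is at least $b\eta_k^2/12$ by (10). In all cases, then, $\eta_k\le C\ell(\Lambda')\eta_j$. Consequently,
$$\Lambda_k\ge c\Lambda'/\ell(\Lambda')\ge c\sqrt k/L_k.$$
The last step uses the monotonicity of $s/\ell(s)$ if $\Lambda'\ge b\sqrt k$, and that of $\ell$ otherwise.

The same case distinction for $\Lambda_k$ gives $\ell(\Lambda_k)/\Lambda_k\le CL_k^2/\sqrt k$. Proposition 3.5 and $r_k\le d$ finish the proof. ∎

**Theorem 3.7 (Algorithm 1 follows the Tikhonov path).** *Under Assumption 3.2, for all $k\ge1$,*
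$$\|p^k-q(\Lambda_k)\|\le\frac{CL_k\,d}{k^{1/4}},\qquad\Lambda_k\ge\frac{c\sqrt k}{L_k}.$$

*Proof.* Put $q=q(\Lambda_k)$, so that $-q/\Lambda_k\in M(q)$. Lemma 2.1(a) and (6) give
$$\langle p^k,p^k-q\rangle\le\langle q,\bar u^k-q\rangle.$$
This is equivalent to $\|p^k-q\|^2+\|\bar u^k-q\|^2\le D_k$. Now apply (9). ∎

In particular, any rate for Tikhonov regularization gives a rate of strong convergence:
$$\|p^k-p^*\|\le\sup_{\Lambda\ge c\sqrt k/L_k}\|q(\Lambda)-p^*\|+CL_k\,d\,k^{-1/4}.$$

### 3.2 Iteration-complexity of the last iterate

**Theorem 3.8 (Last-iterate complexity of Algorithm 1).** *Under Assumption 3.2, for every $k\ge1$,*
$$\Big\|\sum_{i=1}^nG_i^*y_i^k\Big\|+\max_{i<n}\|x_i^k-G_ix_n^k\|\le\frac{CL_k\,d}{k^{1/4}},\qquad\sum_{i=1}^n\varepsilon_i^k\le\frac{CL_k^2d^2}{\sqrt k}.$$

*Proof.* Lemma 3.4 gives $b^2\|v^k\|^2\le r_{k+1}^2-r_k^2$. Apply (9) at $k+1$, and use $\varepsilon_k\le C\|v^k\|^2$. ∎

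The number of oscillations of a given size is also bounded independently of the operators $T_i$. Related quantitative forms of strong convergence are known for Halpern-type methods [13].

**Corollary 3.9.** *Assume (E1). If $j_1<k_1\le j_2<k_2\le\dots\le j_m<k_m$ and $\|p^{k_s}-p^{j_s}\|\ge\rho>0$ for all $s$, then $m\le C(d/\rho)^3$.*

*Proof.* Let $1\le j\le k$. The right side of (8) is at most $\frac12(D_k/\Lambda_j+D_j/\Lambda_k)$. Expanding the left side gives
$$\frac{\|p^j-\bar u^k\|^2-(r_k^2-r_j^2)-2D_k}{\Lambda_j}+\frac{\|p^k-\bar u^j\|^2+(r_k^2-r_j^2)-2D_j}{\Lambda_k}\le0.$$
One of the numerators is nonpositive. In either case, (7) yields
$$\|p^k-p^j\|^2\le2(r_k^2-r_j^2)+6\max\{D_j,D_k\}.$$

We may assume $\rho\le2d$. By (9), there is a positive integer $k_0\le C(d/\rho)^4$ such that $6D_k\le\rho^2/2$ for $k\ge k_0$. At most $4d^2/\rho^2$ pairs can then have $j_s\ge k_0$. Since $\sum_{k<k_0}\|p^{k+1}-p^k\|\le\sqrt{k_0}\,d$, at most $\sqrt{k_0}\,d/\rho$ pairs have $k_s\le k_0$. At most one pair remains. ∎

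## 4 Lower bounds without and with inertial effects

Fix $n\ge2$ and $\gamma,\lambda>0$. Our examples have
$$\mathcal H_i=\mathbb R^{N+1},\quad G_i=I,\quad T_i=\lambda^{-1}T,\quad\lambda_i=\lambda,\quad\sigma=0,\quad p^0=0,\tag{11}$$
with $T$ maximal monotone. We write $f_0,\dots,f_N$ for the standard basis.

By induction, the dual iterates vanish. Indeed, if $\widetilde w^k=0$, then $x_i^k=x^k$ and $y_i^k=-v^k/\lambda$ for all $i$, where in this section
$$\widetilde z^k=(1+\beta_k)\big(z^k+\alpha_k(z^k-z^{k-1})\big),\qquad x^k=(I+T)^{-1}\widetilde z^k,\qquad v^k=x^k-\widetilde z^k.$$
Thus $\varphi_k(z,w)=\frac n\lambda\langle v^k,x^k-z\rangle$, and $z^{k+1}$ is the least-norm point of the intersection of
$$H_k=\{z:\langle v^k,z-x^k\rangle\ge0\},\qquad W_k=\{z:\langle z^k,z-z^k\rangle\ge0\}.$$
This reduction works in any Hilbert space. Without inertia it gives the exact strongly convergent proximal-point method of [4, 21], to which our upper and lower bounds therefore apply.

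**Lemma 4.1.** *Let $z^{-1}=z^0=0$, let $z^1,\dots,z^N,x^0,\dots,x^{N-1},z^*$ be given, and define $\widetilde z^k,v^k,H_k,W_k$ from them as above. Suppose that:*

(a) *For $k<N$, we have $v^k\neq0$, and $z^{k+1}$ is the least-norm point of $H_k\cap W_k$.*

(b) *$z^*\in H_k$ for $k<N$, and $[i,k]:=\langle v^k-v^i,x^k-x^i\rangle\le0$ for $i<k<N$.*

(c) *For a unit vector $f$ and numbers $s$ and $\rho>0$, the functional $\langle f,\cdot\rangle$ is less than $s$ at $z^*,x^0,\dots,x^{N-1}$, and at least $s+\rho$ at $z^N$ and $\widetilde z^N$.*

*Then some instance (11) has $d\le\sqrt\gamma\,\|z^*\|$ and*
$$\Big\|\sum_{i=1}^nG_i^*y_i^N\Big\|\ge\frac{n\rho}\lambda,\qquad\inf_{\Lambda>0}\|p^N-q(\Lambda)\|\ge\sqrt\gamma\,\rho.\tag{12}$$

*Proof.* By (b), the pairs $(x^k,-v^k)$ and $(z^*,0)$ form a monotone set. Take a maximal monotone extension and add the normal cone of $E=\{\langle f,\cdot\rangle\le s\}$. The sum $T$ is maximal monotone, and its graph contains these pairs.

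The resolvent of $T$ is single-valued and everywhere defined [15], so by (a) the algorithm generates $z^1,\dots,z^N$. Also $(z^*,0)\in\mathcal S_e$. Finally, $x^N$ and the first component of every $q(\Lambda)$ lie in $\operatorname{Dom}T\subseteq E$, which gives (12). ∎

The least-norm property in (a) holds whenever $z^{k+1}$ lies on both boundaries and is a nonnegative combination of $z^k$ and $v^k$.

### 4.1 Optimality of the exponent without inertia

**Theorem 4.2 (The rate $k^{-1/4}$ is attained).** *Let $\alpha_k\equiv\beta_k\equiv0$. For every sufficiently large $N$, some instance (11) with $d\le3\sqrt\gamma$ satisfies (12) with $\rho=\frac14N^{-1/4}$.*

*Proof.* Put $a=N^{-1/2}$. All asymptotic estimates are uniform in the indices as $a\to0$. Let $s_1=1$ and $s_{k+1}=s_k+a^2/s_k$, so that $1\le s_k\le2$ for $k\le N$. Set
$$z^k=s_kf_0+af_k\quad(1\le k<N),\qquad z^N=z^{N-1}+\tfrac12\sqrt a\,f_N,\qquad z^*=3f_0.$$
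Each step $\Delta^k=z^{k+1}-z^k$ is orthogonal to $z^k$.

Take $x^0=v^0=z^1$. For $1\le k<N$, take $x^k=z^k+v^k$, where
$$v^k=\kappa_k\Delta^k+m_kz^k,\qquad m_k^2\|z^k\|^2=\kappa_k(1-\kappa_k)\|\Delta^k\|^2.\tag{13}$$
For $k\le N-2$, choose $\kappa_k=1/3$ and $m_k>0$. Then $m_ks_k=\frac23a+O(a^3)$. For $k=N-1$, prescribe $m_ks_k=\frac23a+a^2/(3s_k)$ and take the smaller root $\kappa_k=\frac{16}9a+O(a^2)$. In all cases $0<m_k<\kappa_k$.

By (13), $z^{k+1}$ lies on both boundaries and equals $\kappa_k^{-1}v^k+(1-m_k/\kappa_k)z^k$. This proves Lemma 4.1(a), the case $k=0$ being immediate.

For $1\le k<N$, the $f_0$-coordinate of $v^k$ is
$$\nu_k=\tfrac23a+\frac{a^2}{3s_k}+O(a^3).$$
Up to $o(a)$, the components of $(v^k,x^k)$ orthogonal to $f_0$ are
$$\big(\tfrac a3(f_{k+1}-f_k),\ \tfrac a3(2f_k+f_{k+1})\big)\quad(k\le N-2),\qquad(0,\ af_{N-1})\quad(k=N-1).$$
Let $1\le i<k<N$. In units of $a^2/9$, these leading terms contribute $-2$ or $-3$ to $[i,k]$ if $k\le N-2$, and $-1$ or $-4$ if $k=N-1$. Since $(s_k)$ increases, the $f_0$-coordinates contribute
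$$(\nu_k-\nu_i)(s_k-s_i+\nu_k-\nu_i)\le O(a^3).$$
Hence $[i,k]<0$. Furthermore, for $1\le k<N$,
$$[0,k]=(\nu_k-1)(s_k+\nu_k-1)+O(a^2)<0,$$
$$\langle v^k,z^*-x^k\rangle=\nu_k(3-s_k-\nu_k)+O(a^2)>0.$$
Since also $\langle v^0,z^*-x^0\rangle=2-a^2>0$, condition (b) holds. Condition (c) holds with $f=f_N$ and $s=\rho=\frac14\sqrt a$. ∎

### 4.2 Loss of every uniform rate under inertia

One inertial step can probe a near-solution well beyond the current iterate. The following construction uses this to postpone a jump of fixed length for arbitrarily long.

**Theorem 4.3 (No last-iterate rate with inertia).** *Let $(\alpha_k)$ and $(\beta_k)$ be nonnegative sequences with $\beta_k\to0$, and suppose that $\alpha_j+\beta_j>0$ for some $j\ge1$. There is $\rho>0$, depending only on these sequences, such that for infinitely many $N$ some instance (11) with $d\le2\sqrt\gamma$ satisfies (12).*

The condition $\beta_k\to0$ follows from the assumption $\sum\beta_k^2<\infty$ made in [3].

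*Proof.* **Step 1: the iterates.** If only finitely many $\beta_k$ vanish, enlarge $j$ so that $\beta_k>0$ for all $k\ge j$. In either case, infinitely many $k>j$ satisfy
$$\beta_k=0\qquad\text{or}\qquad\beta_k<\beta_i\ \text{ for all } j<i<k.\tag{14}$$
Call $j$ *moving*. Recursively, call $k>j$ *moving* if it satisfies (14) and either $\alpha_k=0$ or $k-1$ is not moving. Call the other indices $k>j$ *resting*. If $k$ satisfies (14), then $k$ or $k-1$ is moving, so there are infinitely many moving indices.

Define $s_{-1}=s_0=0$ and
$$\widetilde s_k=(1+\beta_k)\big(s_k+\alpha_k(s_k-s_{k-1})\big),\qquad s_{k+1}=\widetilde s_k+1.$$
Since $\alpha_j+\beta_j>0$, we have $\vartheta:=s_j/\widetilde s_j\in(0,1)$. Fix $h\in(0,1]$ with $\vartheta(1+3h^2)<1$.

Let $N-1>j$ be moving. Put $h_{N-1}=h$. For $j<k<N-1$, put $h_k=h/\sqrt N$ if $k$ is moving and $h_k=0$ otherwise. Set
$$z^{j+1}=f_0,\qquad z^{k+1}=z^k+h_kf_k\quad(j<k<N),\qquad z^*=z^N+hf_N.$$
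Then $\|z^*\|\le2$ and $\vartheta\|z^*\|^2<1$. For a vector $g$ near $z^*$, to be chosen in Step 4, set $z^k=s_kg/\widetilde s_j$ for $k\le j$. Thus $\widetilde z^j=g$ and $z^j=\vartheta g$.

For $j<k<N$, put
$$\zeta^k=\widetilde z^k-z^k=\beta_kz^k+\alpha_k(1+\beta_k)(z^k-z^{k-1}).$$
Only $\zeta^{j+1}$ can depend on $g$, and $\zeta^k=\beta_kz^k$ if $k$ is moving. For resting $i$ and $g$ near $z^*$, the definitions give:

- (R1) $\langle\zeta^i,z^i\rangle>0$ and $\langle\zeta^i,z^i\rangle\ge\beta_i\|z^i\|^2$.
- (R2) $\langle\zeta^i,f_k\rangle\le0$ for moving $k\in(i,N)$ and for $k=N$.
- (R3) If $i>j+1$, the coordinates of $\zeta^i$ are nonnegative and vanish outside the support of $z^i$.

**Step 2: the points $x^k$ for $j<k<N$.** For moving $k$, take a small $m_k>0$ and set
$$x^k=(1-m_k)z^k+\kappa_kh_kf_k,\qquad v^k=-(\beta_k+m_k)z^k+\kappa_kh_kf_k.$$
Here $\kappa_k$ is the smaller root of $\kappa(1-\kappa)h_k^2=m_k(\beta_k+m_k)\|z^k\|^2$, so that
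$$\kappa_kh_k^2=m_k\beta_k\|z^k\|^2+O(m_k^2).$$
Then $z^{k+1}$ lies on both boundaries and is a positive combination of $z^k$ and $v^k$.

For resting $k$, use a common parameter $\mu\in[0,1)$ and set
$$x^k=z^k+\mu\zeta^k,\qquad v^k=-(1-\mu)\zeta^k.$$
Then $z^k\in H_k$, so the iterate stays fixed. Lemma 4.1(a) thus holds for $j<k<N$.

Direct calculation, using (R1) and (R2) for resting $k$, gives
$$\langle v^k,x^k\rangle<0,\qquad\langle v^k,z-x^k\rangle\ge0\quad\text{for }z\in\{z^{k+1},\dots,z^N,z^*\}.\tag{15}$$
The second relation is an equality for moving $k$. It is strict for resting $k$ if $\mu>0$.

**Step 3: monotonicity for $j<i<k<N$.** If both indices are resting, (R2) and (R3) give
$$[i,k]=(1-\mu)\big(\langle\zeta^i-\zeta^k,z^k-z^i\rangle-\mu\|\zeta^i-\zeta^k\|^2\big)\le0.$$
For the other pairs we prove strict inequality at $\mu=0$ and $g=z^*$.

If $i$ is moving and $k$ is resting, then $z^k-x^i$ has positive coordinates on the support of $z^k$. By (15) and (R3),
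$$[i,k]=-\langle\zeta^k,z^k-x^i\rangle<0.$$

Now let $k$ be moving. By (15),
$$\langle v^k,x^k-x^i\rangle=\langle v^k,z^{k+1}-x^i\rangle=\kappa_kh_k^2-(\beta_k+m_k)\langle z^k,z^k-x^i\rangle.$$
Here $\langle z^k,z^k-x^i\rangle\ge0$, with equality only if $i$ is resting and $z^i=z^k$. Next,
$$x^k-x^i=(1-m_k)(z^k-x^i)-m_kx^i+\kappa_kh_kf_k,$$
so (15) and (R2) give $-\langle v^i,x^k-x^i\rangle\le m_k\langle v^i,x^i\rangle$. Altogether,
$$[i,k]\le m_k\big(\beta_k\|z^k\|^2+\langle v^i,x^i\rangle\big)-\beta_k\langle z^k,z^k-x^i\rangle+O(m_k^2).$$
This is negative for small $m_k$ in each of the three possible cases:

- If $\beta_k=0$, use $\langle v^i,x^i\rangle<0$.
- If $\beta_k\langle z^k,z^k-x^i\rangle>0$, that term dominates.
- Otherwise $\beta_k>0$, $i$ is resting and $z^i=z^k$. By (R1) and (14), the coefficient of $m_k$ is at most $(\beta_k-\beta_i)\|z^k\|^2<0$.

Choose the $m_k$ in increasing order of $k$, and then choose $\mu>0$ small enough to preserve the strict inequalities. They also persist for $g$ near $z^*$.

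Put $f=(f_{N-1}-f_N)/\sqrt2$. For $j<k<N$ we have $\langle z^*,z^k\rangle\ge1$ and $\langle f,z^k\rangle=0$. Since $x^k$ can be made arbitrarily close to $z^k$, these choices can also ensure
$$\langle z^*,x^k\rangle>\vartheta\|z^*\|^2,\qquad\langle f,x^k\rangle<h/5.\tag{16}$$

**Step 4: the index $j$.** For moving $k\in(j,N)$, the last nonzero coordinate of $v^k$ is the $k$-th, and it is positive. Choosing coordinates successively, we find $g'\perp f_0$ with $\langle v^k,g'\rangle>0$ for all such $k$. For small $\delta>0$, set
$$x^j=z^*+\delta g',\qquad v^j=\delta^2f_0,\qquad g=x^j-v^j.$$
Then $H_j=\{\langle f_0,\cdot\rangle\ge1\}$ contains $z^*$. Its least-norm point $f_0=z^{j+1}$ lies in $W_j$ for small $\delta$, because $\vartheta\|z^*\|^2<1$. For $j<k<N$,
$$[j,k]=-\langle v^k,z^*-x^k\rangle-\delta\langle v^k,g'\rangle+O(\delta^2).$$
For resting $k$, the first term has a negative limit. For moving $k$, it vanishes and the second term dominates. Thus $[j,k]<0$ for small $\delta$.

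**Step 5: the indices $i<j$.** Set $x^i=z^{i+1}=\vartheta_ig$, where $0<\vartheta_i\le\vartheta$. Then $v^i=g/\widetilde s_j$. Lemma 4.1(a) holds for these indices, their mutual brackets vanish, and $z^*\in H_i$ for small $\delta$.

For $j\le k<N$, the bracket $[i,k]$ is continuous in $\delta$, and at $\delta=0$ it equals
$$(1-\vartheta_i)\langle v^k,x^k\rangle-\vartheta_i\langle v^k,z^*-x^k\rangle-\widetilde s_j^{\,-1}\big(\langle z^*,x^k\rangle-\vartheta_i\|z^*\|^2\big).$$
For $k>j$, this is negative by (15) and (16). For $k=j$, it is negative because $v^j=0$ and $x^j=z^*$ at $\delta=0$. Hence Lemma 4.1(b) holds for small $\delta$.

Finally, $\langle f,z^*\rangle=0$ and $\langle f,x^k\rangle=O(\delta)$ for $k\le j$, while $\langle f,\widetilde z^N\rangle\ge\langle f,z^N\rangle=h/\sqrt2$. By (16), Lemma 4.1(c) holds with $s=h/5$ and $\rho=h/2$, and $h$ does not depend on $N$. ∎

## 5 Conclusions

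The projections in strongly convergent PS select a Tikhonov parameter through the recursion (5). Without inertia and under (E1), the worst-case residual of the last iterate and its worst-case distance to the Tikhonov path both have order exactly $k^{-1/4}$. Inertia preserves strong convergence and the best-iterate bound of [3], but any nontrivial admissible sequence removes both uniform rates. When a worst-case guarantee is required, an inertial implementation should therefore return its best iterate.

We have not settled whether the logarithm under (E2) is necessary. Our upper bounds also leave open general variable stepsizes, large equation errors, and the simultaneous presence of both kinds of error.

## Appendix A. Proof of Proposition 3.5 under (E2)

The difficulty is that multipliers $\theta_k>1$ amplify earlier errors. We show that each new error is either absorbed immediately or occurs when monotonicity limits its amplification.

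**Step 1: a recursion.** For $k\ge1$, put
$$\bar s^k=\frac1{\Lambda_k}\sum_{j<k}a_{jk}(p^j+\xi^j)=\bar u^k-\frac{Bp^k}{\Lambda_k},\qquad R_k=\Lambda_k(\|\bar s^k\|^2-r_k^2).$$
Set $\bar s^0=0$ and $R_0=Q_0=0$. By Lemma 3.4,
$$\omega_k:=\Lambda_{k+1}(r_{k+1}^2-r_k^2)\ge bt_k^2\|v^k\|^2/\tau_k.$$

Fix $k$, and drop the index from $\theta,t,\tau,v,\xi$. With $h=\bar s^k-p^k$, we have $\bar s^{k+1}-p^k=(1-\tau)h+\tau\xi$. Convexity of the squared norm, with weights $1-\tau/2$ and $\tau/2$, and the bound $1-\tau\le(1-\tau/2)^2$ give
$$\|(1-\tau)h+\tau\xi\|^2\le(1-\tau)(1-\tau/2)\|h\|^2+2\tau\|\xi\|^2.$$
Since $(1-\tau)\Lambda_{k+1}=\theta\Lambda_k$, it follows that
$$R_{k+1}+\omega_k\le\theta A+2tr_k\|\xi\|+2t\|\xi\|^2,$$
where
$$A:=R_k-\tfrac\tau2\Lambda_k\|h\|^2=(1-\tfrac\tau2)R_k+\tau\big(Q_k-\langle Bp^k,p^k\rangle\big).$$
From $\|\xi\|\le\frac b8\|v\|$ and $\Lambda_{k+1}\ge b$ we get
$$2tr_k\|\xi\|\le\tfrac14\omega_k+\tfrac b{16}\tau r_k^2,\qquad2t\|\xi\|^2\le\tfrac14\omega_k.$$
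Thus
$$R_{k+1}+\tfrac12\omega_k\le\theta A+\tfrac b{16}\tau r_k^2.$$

Write $R_k^+=\max\{R_k,0\}$, so that $A\le R_k^+$. The last term above can be absorbed in two cases:

- If $\theta<1/2$, then (4) gives $t\|v\|\ge r_k/2$, so the term is at most $\omega_k/4$.
- If $\theta\ge1/2$ and $Q_k\le br_k^2/2$, then $\theta A\le\theta R_k^+-b\tau r_k^2/4$.

Let $J=\{k:\theta_k\ge1/2,\ Q_k>br_k^2/2\}$. We have shown that
$$R_{k+1}+\tfrac14\omega_k\le\theta_kR_k^++\tfrac b{16}\tau_kr_k^2\,\mathbf 1_J(k).$$
By induction, for $k\ge1$,
$$R_k+\tfrac14\omega_{k-1}\le X_k:=\frac b{16}\sum_{j\in J,\ j<k}\tau_jr_j^2\Theta_{jk}.\tag{17}$$

**Step 2: bounding the amplification.** Since $\varepsilon_j=0$ for all $j$, (3) and (6) give
$$Q_k=\tfrac12\sum_{i,j<k}a_{ik}a_{jk}\langle v^j-v^i,u^i-u^j\rangle.$$
Every term is nonnegative by monotonicity of $M$, so $Q_{k+1}\ge\theta_k^2Q_k$. For $j\in J$ with $j<k$, it follows that
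$$\tfrac b8r_j^2\Theta_{jk}^2\le Q_k\le\tfrac12R_k+\|B\|r_k^2\le C(r_k^2+X_k).$$
Also $\tau_j\Theta_{jk}=a_{jk}/\Lambda_{j+1}\le a_{jk}/b$. Combining the two bounds,
$$\tau_jr_j^2\Theta_{jk}\le Cr_k\sqrt{r_k^2+X_k}\,\min\{\tau_j,a_{jk}/b\}.$$
Whenever $a_{jk}>0$, we have $\tau_j=a_{jk}/\sum_{i\le j}a_{ik}$. Therefore
$$\sum_{j<k}\min\{\tau_j,a_{jk}/b\}\le\int_0^{\Lambda_k}\frac{ds}{\max\{s,b\}}\le\sqrt{\ell(\Lambda_k)}.$$
Hence $X_k\le Cr_k\sqrt{(r_k^2+X_k)\ell(\Lambda_k)}$, which implies
$$r_k^2+X_k\le C\ell(\Lambda_k)r_k^2.\tag{18}$$

**Step 3: conclusion.** Lemma 3.4 gives $\|\xi^j\|\le r_k/8$ for $j<k$, so $\|\bar s^k\|\le2r_k$. Therefore
$$\Lambda_kD_k=R_k+2\langle\bar s^k,Bp^k\rangle+\|Bp^k\|^2/\Lambda_k\le R_k+Cr_k^2.$$
By (17) and (18), $\Lambda_kD_k+\frac14\omega_{k-1}\le C\ell(\Lambda_k)r_k^2$. Both terms on the left are nonnegative, so division by $\Lambda_k$ proves the proposition. ∎
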